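# THE FINE STRUCTURE OF THE OPTIMAL MIXTURE OF TWO ISOTROPIC MATERIALS: THE TORSION PROBLEM WITH A SMALL PERIMETER COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixture of two isotropic materials which maximizes the torsional rigidity of a beam when a cost $\varepsilon$ is paid per unit length of interface. For every smooth bounded planar domain, every contrast and every volume restriction, we prove that the optimal value equals the relaxed one plus $K\varepsilon^{2/3}+o(\varepsilon^{2/3})$. The constant $K$ is the integral of a function of the relaxed density and of the curl of the relaxed flux. This function is given by a cell problem on the circular arcs which fill the homogenized zone. We solve the cell problem for the arcs satisfying an explicit condition, which holds for all short arcs. Along them, the optimal designs are asymptotically, in measure, periodic arrays of unbranched needles with an explicit period. Such arcs fill a set of positive area in every simply connected section other than a disc. They fill the whole homogenized zone in convex sections of nearly constant curvature.

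**Key words.** optimal design, perimeter penalization, relaxation, microstructure, periodic patterns

**AMS subject classifications.** 49Q10, 49J45, 74P05, 74N15

## 1. Introduction.

Consider a beam with cross-section $\Omega\subset\mathbb R^2$, made of two isotropic materials with inverse shear moduli $\alpha<\beta$. The stiffer material occupies a set $\omega\subset\Omega$ whose area cannot exceed $\kappa$. With $c=(\beta-\alpha)/\alpha$, the torsional rigidity is a positive multiple of $-E(\chi_\omega)$, where

$$E(\theta)=\min_{U\in H^1_0(\Omega)}\int_\Omega\Big(\frac{|\nabla U|^2}{1+c\theta}-2U\Big)dX. \tag{1.1}$$

Murat and Tartar [15] showed that the infimum of $E(\chi_\omega)$ is

$$m_0=\min\Big\{E(\theta):\ \theta\in L^\infty(\Omega;[0,1]),\ \int_\Omega\theta\,dX\le\kappa\Big\}. \tag{1.2}$$

Let $\theta$ solve (1.2), let $u$ be the corresponding minimizer in (1.1), and let $\sigma=\nabla u/(1+c\theta)$. In the homogenized zone $H=\{0<\theta<1\}$, the materials form an infinitely fine laminate. Casado-Díaz [3] proved that $\sigma$ is in $H^1$ and that $\operatorname{curl}\sigma=0$ when $H$ is negligible. He deduced that the disc is the only smooth simply connected section which has an optimal set $\omega$.

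In every other such section, a design with a finite amount of interface loses some rigidity. Relaxation tells neither how much is lost nor how the interface should be arranged. Both questions concern the behavior as $\varepsilon\to0$ of the penalized problem (see Ambrosio and Buttazzo [2])

$$m_\varepsilon=\min\big\{E(\chi_\omega)+\varepsilon\operatorname{Per}(\omega;\Omega):\ |\omega|\le\kappa\big\}. \tag{1.3}$$

To describe our results, assume that $\Omega$ is smooth. The modulus of $\sigma$ is constant in $H$, and we choose the unit of length so that this constant is one. Almost all level curves of $u$ then cross $H$ along arcs of unit circles. We prove the following.

- There is a positive function $\psi$, depending only on $c$, such that (Theorem 4.1)
$$\lim_{\varepsilon\to0}\frac{m_\varepsilon-m_0}{\varepsilon^{2/3}}=K:=\int_H(1+c\theta)\,\psi\bigg(\frac{\sqrt{1+|\operatorname{curl}\sigma|^2}}{1+c\theta}\bigg)dX<\infty. \tag{1.4}$$
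- On the arcs which we call *steep* (Definition 3.3), we have $\psi=3/P$ with $P$ explicit. Near these arcs the solutions of (1.3) approach, in measure and at the scale $\varepsilon^{1/3}$, the periodic array of needles
$$\Big\{\operatorname{dist}\Big(\frac{u}{\varepsilon^{1/3}P}-\tau,\ \mathbb Z\Big)<\frac\theta2\Big\}. \tag{1.5}$$
The period $P$ and the phase $\tau$ are constant along the whole arc, so the limit needles do not branch (Theorem 4.3).
- If $\Omega$ is simply connected and is not a disc, the steep arcs fill a set of positive area. If $\Omega$ is convex and its curvature is close enough to a constant, they fill $H$ (Theorems 5.1 and 5.2).

No regularity is assumed for $\theta$ or for $\partial H$. Some condition on the arcs is needed in the second result: Remark 1 exhibits an arc on which (1.5) is not optimal.

The exponent $2/3$ is familiar from the work of Kohn and Müller [10] on martensite. See also [4], and [6] for scaling laws in general domains. In optimal design, scaling laws for a small perimeter cost were obtained by Kohn and Wirth [11], [12] and by Potthoff and Wirth [17], for elastic bodies in a box under uniform loads. These laws determine the excess energy up to a multiplicative constant. Otto and Viehmann [16] proved that the constant exists for a ferromagnetic slab, and we follow their strategy of comparing cell problems with different boundary conditions. Periodicity of minimizers is known for one-dimensional models [14], [1], for a regime of the Kohn–Müller model [7], and for some nonlocal energies [18]. To our knowledge, neither the constant nor the pattern had been determined for (1.3), where the underlying relaxed solution is not explicit.

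The proofs rest on two new tools. The first is a null Lagrangian which equalizes the preferred period along an arc (Theorem 3.4). The second is an estimate for the material misplaced near $\partial H$ which requires no smoothness of this set (Lemmas 2.4 and 4.4). Both become applicable through the $H^1$ estimate of [3].

## 2. Preliminary results for the relaxed problem.

Throughout the paper, $\Omega\subset\mathbb R^2$ is a bounded connected open set of class $C^\infty$, $c>0$, and $0<\kappa<|\Omega|$. We fix a solution $\theta$ of (1.2), with state $u$ and flux $\sigma$. Thus $-\operatorname{div}\sigma=1$ and $u>0$ in $\Omega$. Points of the plane are denoted by $X$. The following statement collects Theorems 2.1, 2.2 and 3.3, Remark 2 and Corollary 3.2 of [3].

**THEOREM 2.1.** *The flux $\sigma$ does not depend on the choice of $\theta$. It belongs to $H^1(\Omega)^2\cap L^\infty(\Omega)^2$ and is normal to $\partial\Omega$. We have $\int_\Omega\theta\,dX=\kappa$, and there is $\mu>0$ such that*

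$$\theta=1\ \text{ a.e. in }\{|\sigma|>\mu\},\qquad\theta=0\ \text{ a.e. in }\{|\sigma|<\mu\}. \tag{2.1}$$

*If $\Omega$ is simply connected and $E(\chi_\omega)$ attains its infimum over $|\omega|\le\kappa$, then $\Omega$ is a disc.*

Replacing $(\Omega,\kappa,\varepsilon)$ by $(\Omega/\mu,\kappa/\mu^2,\varepsilon/\mu^3)$ divides $m_\varepsilon$ by $\mu^4$. Hence **we assume from now on that $\mu=1$**. We write

$$p=\varepsilon^{1/3},\qquad\gamma=\frac c{1+c},\qquad k=\frac1{1+c\theta}\in[1-\gamma,1].$$

For a function $U$, a set $\omega$ with characteristic function $\chi$, and a Borel set $O$, we define

$$\mathcal D(U,\omega;O)=\int_O\Big(\frac{|\nabla U-(1+c\chi)\sigma|^2}{1+c\chi}+c\,|\chi-\theta|\,\big||\sigma|^2-1\big|\Big)dX+p^3\operatorname{Per}(\omega;O).$$

If $U\in H_0^1(\Omega)$, then $\int U=\int\sigma\cdot\nabla U$. Completing the square and using $m_0=-\int(1+c\theta)|\sigma|^2$ and (2.1), we get

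$$\int_\Omega\Big(\frac{|\nabla U|^2}{1+c\chi}-2U\Big)dX+\varepsilon\operatorname{Per}(\omega;\Omega)-m_0=\mathcal D(U,\omega;\Omega)+c(\kappa-|\omega|). \tag{2.2}$$

We need $\sigma$ to be continuous up to the boundary. For interior continuity of planar stresses, see [13]. Our proof uses the classical argument for maps of finite distortion [19].

**LEMMA 2.2.** *The flux $\sigma$ is continuous in $\overline\Omega$. Every component of $\Psi=\sigma+X/2$, in any direction, satisfies the weak maximum principle.*

*Proof.* Testing $\operatorname{curl}((1+c\theta)\sigma)=0$ with smooth compactly supported multiples of $(|\sigma|-1)^\pm$, we get $\operatorname{curl}\sigma=0$ a.e. in $\{|\sigma|\ne1\}$. In this set, $\det D\Psi=-|D\Psi|^2/2$. Almost everywhere in $\{|\sigma|=1\}$ we have $\det D\sigma=0$, and so $\det D\Psi=-1/4$.

Suppose that $\Psi_1\le b$ on the boundary of a Lipschitz set $O\subset\Omega$. The Jacobian of $((\Psi_1-b)^+,\Psi_2)$ has zero integral in $O$. Therefore $D\Psi=0$ a.e. in $O\cap\{\Psi_1>b\}$, which gives $\Psi_1\le b$ in $O$. The same holds in any rotated frame.

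Let $X_0\in\overline\Omega$. Since $\sigma\in H^1$, there are radii $r\to0$ along which its oscillation on $\Omega\cap\partial B(X_0,r)$ tends to zero. If $X_0\in\Omega$, the maximum principle gives the continuity at $X_0$.

If $X_0\in\partial\Omega$, extend the inner normal $N$ to a smooth unit field near $X_0$, and put $\sigma_1=\sigma\cdot N^\perp$, $\sigma_2=\sigma\cdot N$. The maximum principle in the direction $N^\perp(X_0)$ gives $|\sigma_1|\le\delta$ in $O=\Omega\cap B(X_0,r)$, where $\delta\to0$ with $r$. Define $T$ by $T(0)=0$, $T'(s)=0$ for $1-\delta\le|s|\le1$, and $T'=1$ elsewhere. Let $\zeta=(T(\sigma_2)-b)^\pm$ in $O$, with $b$ such that $\zeta$ vanishes on the circular part of $\partial O$.

Where $\nabla\zeta\neq0$ we have $|\sigma|\ne1$, and so $\nabla\sigma_2=\pm\nabla^\perp\sigma_1+O(1)$. Also $\int_O\nabla^\perp\sigma_1\cdot\nabla\zeta=0$, because $\sigma_1=0$ on $\partial\Omega$. Hence $\int_O|\nabla\zeta|^2\le C|\{\zeta>0\}|$ for all such $b$. By Stampacchia's iteration, the oscillation of $T(\sigma_2)$ in $O$ exceeds that on the circular part by at most $Cr$. Since $|T(s)-s|\le\delta$, the result follows. ∎

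In the open set $\{|\sigma|\neq1\}$, the functions $u$ and $\sigma$ are analytic. By Sard's theorem, almost every $t>0$ is *regular*, meaning that $\sigma\ne0$ on $\Sigma_t=\{u=t\}$. Then $\Sigma_t$ is a finite union of closed $C^1$ curves orthogonal to $\sigma$.

A *chart* is a pair of coordinates $(x,t)$ ranging over a product set, where $t=u$ and $x$ is a smooth function, with values in an interval or a circle, such that $\sigma^\perp\cdot\nabla x$ is bounded below by a positive constant. Charts are bi-Lipschitz. We call the curves $x=\text{const}$ *columns*. Subscripts $x,t$ denote derivatives in the chart. The inverse map $\Phi(x,t)$ satisfies

$$\Phi_x=j\,\sigma^\perp,\qquad\sigma\cdot\Phi_t=k,\qquad dX=k\,j\,dx\,dt,\qquad j:=\frac1{\sigma^\perp\cdot\nabla x}\in H^1\cap C^0. \tag{2.3}$$

The arc length of a component of a regular $\Sigma_t$ has a $C^1$ Whitney extension whose gradient is tangent to the curve. Smoothing it, we obtain *tubular* charts around the component, in which the angle between $\nabla x$ and $\sigma^\perp$ is as small as we wish. We fix a countable family of tubular charts which covers each such component with arbitrarily small angle.

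For $A>1-\gamma$, let $I_A$ be a component of $\{|x|<\pi/2:\ 1-\gamma<A\cos x<1\}$. It is unique up to reflection. We call the components of $\Sigma_t\cap H$ *arcs*. Their circular shape is classical for smooth solutions (see [8], [9]).

**LEMMA 2.3.** *In every chart, $k$ and $\theta$ belong to $L^2_t(H^1_x)$. For a.e. $t$, the derivative of $k$ with respect to arc length on $\Sigma_t$ satisfies*

$$|k'|=k\,|\operatorname{curl}\sigma|/|\sigma|, \tag{2.4}$$

*and every component of $\Sigma_t$ contains points where $|\sigma|\neq1$. Moreover, $X+\sigma$ is constant on each arc, and the arc can be parametrized by arc length on $I_A$ so that*

$$k=A\cos x,\qquad A=k\sqrt{1+|\operatorname{curl}\sigma|^2}. \tag{2.5}$$

*Proof.* For a Lipschitz test function $\zeta$, (2.3) gives $\iint k\zeta_x\,dx\,dt=\int\sigma^\perp\cdot\nabla\zeta\,dX$. This proves that $k_x\in L^2$, together with (2.4).

Almost everywhere in $\{|\sigma|=1\}$, the equation $\operatorname{div}\sigma=-1$ says that the derivative of $\sigma$ in the direction $\sigma^\perp$ is $-\sigma^\perp$. Thus $Y=\Phi+\sigma$ satisfies $Y_x=0$ there. Fix a rational interval $I'$, and let $\bar Y(t)$ be the mean of $Y(\cdot,t)$ over $I'$. For a.e. $t$ such that $|\sigma(\cdot,t)|=1$ on $I'$, we have $Y=\bar Y(t)$, and hence $Y_t=\bar Y'(t)$, a.e. on $I'$. Therefore
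$$k=\sigma\cdot Y_t=\sigma\cdot\bar Y'(t).$$
Since $\sigma$ rotates with unit speed, $k''+k=0$ in the relative interior of $\Sigma_t\cap\{|\sigma|=1\}$. A positive function cannot satisfy this equation on a closed curve. The remaining assertions follow from the continuity of $k$ on $\Sigma_t$ and from $A^2=k^2+k'^2$. ∎

We now study $q=(1+c\theta)(|\sigma|^2-1)/2$. By (2.1), it is a locally Lipschitz function of $\sigma$, and $q^+=\theta q$. Brackets denote the duality between $H^{-1}_x$ and $H^1_x$.

**LEMMA 2.4.** *In every chart, $q_{tt}\in L^2_t(H^{-1}_x)$, and*

$$\nu:=(q^+)_{tt}-\theta q_{tt}=(q^-)_{tt}+(1-\theta)q_{tt}$$

*is a nonnegative measure. It has the following properties.*

(i) *If the columns meet $\partial\Omega$ orthogonally, then $\zeta(x)\nu$ has finite mass up to $t=0$ for every cutoff $\zeta$.*

(ii) *In a tubular chart, for a.e. $t_0$, the distribution $q_{tt}(\cdot,t_0)$ vanishes in $\{0<\theta(\cdot,t_0)<1\}$, and $\nu(\{t_0<t<t_0+h\})=o(h)$.*

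*Proof.* By the chain rule, $-1=\sigma_x\cdot\nabla x+\sigma_t\cdot\nabla u$, and the last term is $q_t$. Hence

$$q_t=\xi_x+g,\qquad\xi=-\sigma\cdot\nabla x,\qquad g=-1+j\,\sigma\cdot D^2x\,\sigma^\perp .$$

As $\xi,g\in H^1$, we get $q_{tt}\in L^2_t(H^{-1}_x)$. We have $q^+(x,t\pm h)\ge\theta(x,t)\,q(x,t\pm h)$, with equality for $h=0$. Taking second differences in $t$ proves $\nu\ge0$.

For a smooth $\zeta(x)\geq 0$ of compact support, let $f(t)=\int\zeta q^+dx$, and let $\nu_\zeta$ be the projection of $\zeta\nu$ on the $t$ axis. Then

$$f''=\nu_\zeta+\langle q_{tt},\theta\zeta\rangle\,dt,\qquad f'=\int\big(\zeta\theta g-(\zeta\theta)_x\,\xi\big)dx. \tag{2.6}$$

In case (i), $\xi=0$ for $t=0$, so $\|\xi(\cdot,t)\|_{L^2}\le C\sqrt t$. Since $\theta_x\in L^2$, the derivative $f'$ is bounded along some sequence $t\to0$. This proves (i).

For (ii), let $\zeta$ run through a countable family which is dense among the nonnegative test functions on each rational interval. The second derivative of $\int\zeta q\,dx$ vanishes a.e. on the zero set of this function. This gives the first assertion.

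Likewise, the density of $f''$ vanishes a.e. in $\{f=0\}$. Suppose that $\theta(\cdot,t_0)<1$ on the support of $\zeta$. Then $f(t_0)=0$, and $\theta\zeta$ belongs to $H_0^1(\{0<\theta(\cdot,t_0)<1\})$. By (2.6), $\nu_\zeta$ has density zero at almost every such $t_0$. Using $q^-$, the same holds when $\theta(\cdot,t_0)>0$ on the support of $\zeta$. By continuity of $\theta(\cdot,t_0)$, finitely many functions of these two kinds have a positive sum on the circle. ∎

We call a regular level $t_0$ *typical* if the conclusions of Lemmas 2.3 and 2.4(ii) hold and if, in each chart of our countable family containing a component of $\Sigma_{t_0}$, it is an $L^2$ Lebesgue point of

$$\theta\in L^2_t(H^1_x),\qquad q_{tt}\in L^2_t(H_x^{-1}),\qquad j_t\in L^2_t(L^2_x).$$

Almost every level is typical.

## 3. Some results for the cell problem.

Let $I$ be an interval or a finite union of circles. Let $k\in H^1(I;[1-\gamma,1])$, and put

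$$\phi=\frac{1-k}\gamma\in[0,1],\qquad Q(v)=\int_Ik^2\,\big|(v/k)'\big|^2dx .$$

A *pattern* of height $M$ is a function $z\in H^1(I\times(0,M))$ such that $Z(x,s)=z+\phi(x)s$ satisfies $\chi:=Z_s\in\{0,1\}$ a.e., and whose cost

$$\mathcal G(z)=\gamma^2\int_0^MQ(z(\cdot,s))\,ds+\int_In(x)\,dx \tag{3.1}$$

is finite. Here $n(x)$ is the number of jumps of $\chi(x,\cdot)$. The maximal intervals where $\chi(x,\cdot)$ is constant are the *layers*. Patterns are continuous, since they are Lipschitz in $s$. The functional (3.1) is of Kohn–Müller type [10], with a volume fraction $\phi$ which depends on $x$.

A pattern is *closed* if $z=0$ for $s=0$ and $s=M$. It then vanishes wherever $\phi\in\{0,1\}$. It is *regular* if there are finitely many $a_i,b_i\in H^1(I)$ such that, at each point, $Z$ equals some $a_i(x)$ or some $s-b_i(x)$. In this case $\chi$ is locally constant off the graphs $s=a_i(x)+b_{i'}(x)$. We will use the following facts.

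(a) *For a.e. $x$, $Z_x(x,\cdot)$ is constant on each layer.* Indeed, the derivative of $Z(\cdot,s')-Z(\cdot,s)$ vanishes a.e. where this function equals $0$ or $s'-s$. Now apply Fubini's theorem.

(b) *Patterns of fixed height and bounded cost are compact up to adding multiples of $k$.* After this normalization, a subsequence converges weakly in $H^1$ and strongly in $L^2$. The mollifications of $\chi$ in $s$ at scale $\delta$ then converge strongly, and they differ from $\chi$ by at most $C\delta$ in $L^1$. Thus $\chi$ converges in $L^1$, the limit is a pattern, and $\mathcal G$ is lower semicontinuous.

(c) If $\bar z(x)$ is the mean of $z(x,\cdot)$, then $\mathcal G(z)=\mathcal G(z-\bar z)+\gamma^2MQ(\bar z)$.

(d) The *elementary* pattern of height $R$, given by $Z=\min\{s,R\phi\}$, is closed and regular. A stack of copies of it costs at most $CR^2\int_I\phi'^2dx+2|I|/R$ per unit height.

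(e) For $\tilde\phi\in H^1(I;[0,1])$, the truncation

$$T_{\tilde\phi}Z=\min\big\{\max\{Z,\ 0,\ s-M(1-\tilde\phi)\},\ s,\ M\tilde\phi\big\} \tag{3.2}$$

defines a closed pattern for the profile $\tilde\phi$. It preserves regularity, increases $n(x)$ by at most four, and is continuous in $(Z,\tilde\phi)$ for the $H^1$ norms.

For $I=I_A$ and $k=A\cos x$, let $G_M(A)$ be the least cost of a pattern of height $M$ which vanishes on $\partial I\times(0,M)$. It is superadditive in $M$, so we may define

$$\psi(A)=\lim_{M\to\infty}\frac{G_M(A)}{M|I_A|}=\sup_{M>0}\frac{G_M(A)}{M|I_A|}. \tag{3.3}$$

Note that $Q(v)=\int_I(v'^2-v^2)dx$ for $v\in H_0^1(I_A)$, and that $Q$ is coercive on this space. By (b), $G_M$ is attained, and it is positive because $z=0$ is not a pattern. The same argument shows that it is lower semicontinuous in $A$ on $(1-\gamma,1)$ and on $[1,\infty)$. Hence $\psi$ is a positive Borel function, and by (d)

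$$|I_A|\,\psi(A)\le C\int_{I_A}(1+\phi'^2)\,dx. \tag{3.4}$$

The next two lemmas show that the boundary conditions can be weakened or strengthened without changing $\psi$. A density result in the spirit of the second one appears in [5].

**LEMMA 3.1.** *Consider patterns on $I_A$ with heights $M\to\infty$. Assume that, at both ends of $I_A$, they are monotone in $s$ with uniformly bounded oscillation. Then $\liminf\mathcal G/M\ge|I_A|\psi(A)$.*

*Proof.* Fix $R,\eta>0$. By (b) and (c), there is $\delta>0$ such that a pattern of height $R$ whose two lateral oscillations are at most $\delta$ costs at least $G_R-\eta$. Cut each of our patterns into pieces of height $R$. All but $C/\delta$ of the pieces have this property. Let $M\to\infty$, then $\eta\to0$, and finally $R\to\infty$. ∎

**LEMMA 3.2.** *Let $t_0$ be typical, and let $I=\Sigma_{t_0}$, parametrized by arc length, with the profile $k(\cdot,t_0)$. Put*

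$$e(t_0)=\int_{\Sigma_{t_0}\cap H}\psi(A)\,d\mathcal H^1 .$$

*For every $\eta>0$ there are closed regular patterns of arbitrarily large height $M$ with $\bar z=0$ and $\mathcal G(z)\le(e(t_0)+\eta)M$.*

*Proof.* We will use the following interpolation. Let $Z^0,Z^1$ be functions of $s$ with slopes in $\{0,1\}$, both affine on each interval $[s_i,s_{i+1}]$ of a finite partition. For $\lambda\in[0,1]$, put $Z^\lambda=(1-\lambda)Z^0+\lambda Z^1$ and

$$\tilde Z(\lambda,s)=\min\{Z^\lambda(s_i)+s-s_i,\ Z^\lambda(s_{i+1})\},\qquad s\in[s_i,s_{i+1}]. \tag{3.5}$$

This joins $Z^0$ to $Z^1$ through functions with slopes in $\{0,1\}$.

*Step 1.* Let us show that on a single arc $I_A$ there are closed patterns of every large height, with cost per unit height tending to $|I_A|\psi(A)$.

Take $z$ optimal for $G_M$, and fix a small $\delta$. Place one end of the arc at $x=0$. Exchanging the phases if necessary, assume that $\phi(0)=0$. By Hardy's inequality, $x^{-2}\|z(x,\cdot)\|_{L^2}^2+n(x)+1$ has integral at most $CM$. So there is $x_\delta\in(\delta^2,\delta)$ with

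$$x_\delta^{-1}\|z(x_\delta,\cdot)\|_{L^2}^2+x_\delta\,(n(x_\delta)+1)\le CM/|\log\delta|. \tag{3.6}$$

For $x<x_\delta$, replace $Z$ by (3.5) with $Z^0=0$, $Z^1=Z(x_\delta,\cdot)$ and $\lambda=\phi(x)/\phi(x_\delta)$. On the layers where $\chi(x_\delta,\cdot)=0$, the new pattern $\tilde z$ is $\lambda z(x_\delta,\cdot)$. On any other layer $L$, the function $z(x_\delta,\cdot)$ is affine with slope at least $1/2$, and therefore
$$|\tilde z|\le C\lambda\sup_L|z(x_\delta,\cdot)|,\qquad|\tilde z_x|\le C|\lambda'|\sup_L|z(x_\delta,\cdot)| .$$
This supremum is comparable with the quadratic mean over $L$. Since $\phi$ has a zero of order one or two, $\int_0^{x_\delta}\lambda'^2\le C/x_\delta$. By (3.6), the cost increases by at most $CM/|\log\delta|$. We proceed in the same way at the other end.

Now $|\tilde z|\le w(s)\,\phi(1-\phi)$, where $\int_0^Mw^2ds\le C_\delta M$. Choose $s_1\in(0,\delta M)$ and $s_2\in((1-\delta)M,M)$ at which $w+\|\tilde z(\cdot,s)\|_{H^1}\le R$, with $R$ independent of $M$. Keep $\tilde z$ between these levels. Since $0\le R\phi-\tilde z(\cdot,s_2)\le R$, we may continue on $(s_2,s_2+R)$ by
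$$Z=\min\{\tilde Z(x,s_2)+s-s_2,\ (s_2+R)\phi(x)\},$$
and similarly on $(s_1-R,s_1)$. This closes the pattern at a cost independent of $M$.

Taking $\delta$ small and then $M$ large, we get an almost optimal closed pattern. All sufficiently large heights are reached by stacking copies of it and one elementary pattern.

*Step 2.* Let us show that a closed pattern on $I_A$ is an $H^1$ limit of regular patterns which vanish on $\partial I_A$ and whose numbers of jumps satisfy $\limsup\int\tilde n\le\int n$.

Almost every $x$ is a Lebesgue point of $n$ and of $Z_x\in L^2(I_A;L^2(0,M))$. It is also a point of approximate continuity of the number, the types and the endpoints of the layers. For such an $x$ there are points $x'\downarrow x$ whose layers have the same number and types as at $x$, and converge to those at $x$.

On $[x,x']$, interpolate linearly the constant value of $Z$, or of $s-Z$, on each layer. The endpoints of the layers then move linearly, so they remain ordered. The quotients $(Z(x',\cdot)-Z(x,\cdot))/(x'-x)$ converge in $L^2$ to $Z_x(x,\cdot)$. By (a), the speed of each interpolated value converges to the value of $Z_x(x,\cdot)$ on that layer. Thus
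$$\int_x^{x'}\big(\|\tilde Z_x-Z_x\|_{L^2(0,M)}^2+|\tilde n-n|\big)=o(x'-x).$$

Fix $n_0$. By Vitali's theorem, finitely many disjoint intervals of this kind, with $n(x)\leq n_0$ and with relative error as small as we wish, cover $\{n\le n_0\}$ up to a set of measure $n_0^{-2}$. On each remaining interval $(a,b)$, use (3.5) between $Z(a,\cdot)$ and $Z(b,\cdot)$, with $\lambda$ affine. There $\tilde n\le4n_0+1$. As $Z(b,\cdot)-Z(a,\cdot)$ is affine on each $[s_i,s_{i+1}]$,
$$\int_a^b\|\tilde Z_x\|^2_{L^2}\,dx\le C\,\frac{\|Z(b,\cdot)-Z(a,\cdot)\|_{L^2}^2}{b-a}\le C\int_a^b\|Z_x\|_{L^2}^2\,dx .$$
These intervals have total length $o(1/n_0)$, so it suffices to let $n_0\to\infty$.

*Step 3.* Choose $R$ such that $|I|/R$ is small. Since $\phi'=0$ a.e. off the arcs, we can choose finitely many arcs outside of which $R^2\int\phi'^2$ is small. Let $M$ be a large multiple of $R$. Use Steps 1 and 2 on the chosen arcs, and a stack of elementary patterns of height $R$ elsewhere. Then apply $T_\phi$. The result is closed and regular, and its cost per unit height exceeds $e(t_0)$ by as little as we wish. An odd reflection of $z$ across $s=M$ gives $\bar z=0$. ∎

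We now solve the cell problem. On $I_A=(x_0,x_1)$, define

$$B=\phi^2(1-\phi)^2,\qquad W=\phi'^2\big(\phi^3+(1-\phi)^3\big)-B,\qquad\overline W=\frac1{|I_A|}\int_{I_A}W\,dx .$$

For $P>0$, the *needle pattern* $z_P$ is given by $z_P(x,0)=0$ and
$$\chi_P(x,s)=1\iff\operatorname{dist}(s,P\mathbb Z)<P\phi(x)/2 .$$
It vanishes on $\partial I_A$ and at the center of each layer. Its cost per unit height is $|I_A|(\gamma^2\overline WP^2/12+2/P)$. In particular $\overline W>0$, by coercivity of $Q$. The best period is

$$P=P(A)=\Big(\frac{12}{\gamma^2\overline W}\Big)^{1/3}, \tag{3.7}$$

and the corresponding cost is $3|I_A|/P$.

**DEFINITION 3.3.** *The arc $I_A$ is* steep *if $\phi'\neq0$ at both ends (that is, $A\neq1$) and*

$$\rho'>\rho^2+1\ \text{ in }I_A,\qquad\text{where }\ \rho(x)=\frac1{B(x)}\int_{x_0}^x(\overline W-W)\,dx'. \tag{3.8}$$

**THEOREM 3.4.** *There is $\ell_0=\ell_0(c)>0$ such that every arc of length less than $\ell_0$ is steep. For a steep arc, with $P$ given by (3.7), we have the following.*

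(i) $\psi(A)=3/P$.

(ii) *For all $R,\delta>0$ there are $\eta,M_0>0$ with this property. Let $z$ be a pattern of height $M\ge M_0$ which vanishes on $\partial I_A$ and has cost at most $(3|I_A|/P+\eta)M$. Then, for all $s_0\in(0,M-R)$ outside a set of measure $\delta M$, the pair $(z,\chi)$ is within $\delta$ in $L^1(I_A\times(s_0,s_0+R))$ of a translate in $s$ of $(z_P,\chi_P)$.*

*Proof. Step 1.* The length $\ell$ of $I_A$ tends to zero only if $A\to\infty$ or $A\downarrow1-\gamma$. Write $x=x_0+\ell y$ and $h=y(1-y)$.

In the first case $\phi\to y$ in $C^\infty([0,1])$, for a suitable orientation, and $\ell^2W\to1-3h$. In the second case $(1-\phi)/\lambda\to h$ in $C^\infty([0,1])$ for some $\lambda\to0$, and $\ell^2W/\lambda^2\to h_y^2$. The integral in (3.8) vanishes at both ends. We deduce that $\ell h\rho\to-b\,h_y$ in $C^1([0,1])$, with $b=1/2$ in the first case and $b=2/3$ in the second. Therefore
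$$\ell^2h^2(\rho'-\rho^2-1)\to2bh+b(1-b)(1-4h)\quad\text{uniformly}.$$
The limit is $1/4$ in the first case and $(2+4h)/9$ in the second. So short arcs are steep.

*Step 2.* Assume that the arc is steep, and put $V=\rho'-\rho^2-1>0$. Since $|\rho|\le C/\operatorname{dist}(x,\partial I_A)$, Hardy's inequality allows us to integrate $(\rho v^2)'$ and get

$$Q(v)=\int_{I_A}\big((v'+\rho v)^2+Vv^2\big)dx,\qquad v\in H^1_0(I_A). \tag{3.9}$$

Let $z$ be a pattern which vanishes on $\partial I_A$, and consider a layer of thickness $\lambda$. On it, $z$ is affine in $s$ with slope $\chi-\phi$. By (a), $z_x$ is affine with slope $-\phi'$. Denoting the mean over the layer by $[\,\cdot\,]$, we obtain

$$\int_{\rm layer}\big((z_x+\rho z)^2+Vz^2\big)ds=\frac{C_\chi\lambda^3}{12}+\lambda\big([z_x+\rho z]^2+V[z]^2\big), \tag{3.10}$$

where $C_\chi=(\rho(\chi-\phi)-\phi')^2+V(\chi-\phi)^2>0$. The function $\rho$ was chosen so that

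$$\phi^3C_1+(1-\phi)^3C_0=W+(\rho B)'=\overline W \tag{3.11}$$

does not depend on $x$. Put $\lambda_1=\phi P$ and $\lambda_0=(1-\phi)P$. We use the identity
$$\frac{\lambda^3}{12}=\frac{\lambda_\chi^2}4\,\lambda-\frac{\lambda_\chi^3}6+\frac{(\lambda-\lambda_\chi)^2(\lambda+2\lambda_\chi)}{12}.$$
By (3.7) and (3.11),
$$\frac{\gamma^2}6\big(C_0\lambda_0^3+C_1\lambda_1^3\big)=2,\qquad\frac{\gamma^2}4\big((1-\phi)C_0\lambda_0^2+\phi C_1\lambda_1^2\big)=\frac3P .$$
There are $n(x)+1$ layers, of alternating types. Those with $\chi=1$ have total thickness $M\phi+z(x,M)-z(x,0)$. Summing (3.10) over the layers, we find for a.e. $x$ in a compact set $I'\subset I_A$

$$\begin{aligned}\gamma^2\int_0^M\big((z_x+\rho z)^2&+Vz^2\big)ds+n(x)\\&\ge\frac{3M}P-2-C|z(x,M)-z(x,0)|+\frac1C\int_0^MD\,ds .\end{aligned} \tag{3.12}$$

Here $C$ depends on $I'$, and $D(x,s)=(\lambda-\lambda_\chi)^2+[z]^2+[z_x]^2$ is evaluated on the layer containing $s$.

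Suppose that $M\geq1$ and $\mathcal G(z)\le CM$. Since $|z_s|\le1$, we have $|z(x,M)|+|z(x,0)|\le C(1+\|z(x,\cdot)\|_{L^2})$, whose integral in $x$ is $O(\sqrt M)$. The left-hand side of (3.12) is nonnegative on all of $I_A$, and by (3.9) its integral is $\mathcal G(z)$. Letting $M\to\infty$ and then $I'\uparrow I_A$ proves (i).

*Step 3.* To prove (ii), we may assume that $R\ge P$. If the assertion fails, there are counterexamples with $M\to\infty$ and $\mathcal G/M\to3|I_A|/P$. By (3.12), $\int_{I'}\int_0^MD=o(M)$ for every $I'$. By Chebyshev's inequality, we can select windows of height $R$ which violate the conclusion, have bounded cost, and on which $D\to0$ in measure. Translate them to $(0,R)$. By (b), a subsequence converges to a pattern $z$.

For a.e. $x$, along a further subsequence, the layers on which $D$ is small fill the window up to a set of vanishing measure. On such a layer, the pattern goes approximately from $-a$ to $a$ if $\chi=1$, and from $a$ to $-a$ if $\chi=0$, where $a=\phi(1-\phi)P/2$. So these layers alternate in type. Using also $[z_x]\to0$, we find $\tau(x)$ such that
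$$z(x,s)=z_P(x,s-\tau(x)),\qquad z_x(x,s)=(\partial_xz_P)(x,s-\tau(x)).$$
Let $w(x)=\int_0^Pz\,e^{-2\pi is/P}ds$, and define $w_P$ in the same way from $z_P$. The function $w_P$ is a nonzero multiple of $\sin\pi\phi$. The two equalities give $w=w_Pe^{-2\pi i\tau/P}$ and $w'=w_P'e^{-2\pi i\tau/P}$. Hence $(w/w_P)'=0$, and $\tau$ is constant modulo $P$. This contradicts the choice of the windows. ∎

*Remark 1.* For $A=1$ the needle pattern is not optimal. Here $I_A=(0,\ell)$ and $\phi(0)=\phi'(0)=0$. Keeping the centers fixed, transfer the thickness
$$P\min\{\phi(x),\ \phi(\delta)(1-2x/\ell)^+\}$$
from the even needles to the odd ones. Each even needle is shortened by $\delta+o(\delta)$, while the first term of (3.1) changes by $O(\delta^2)$ per period. We do not compute $\psi$ for arcs which are not steep.

## 4. The asymptotic behavior of the penalized problem.

Problem (1.3) has a solution by the direct method. We denote any such solution by $\omega_\varepsilon$. Recall that $\Omega$ is smooth, bounded, connected and planar, and that $\mu=1$.

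**THEOREM 4.1.** *With $\psi$ defined by (3.3), the constant $K$ in (1.4) is finite, and*
$$m_\varepsilon=m_0+K\varepsilon^{2/3}+o(\varepsilon^{2/3}).$$

**COROLLARY 4.2.** *We have*
$$\varepsilon^{1/3}\operatorname{Per}(\omega_\varepsilon;\Omega)\to\frac{2K}3,\qquad\varepsilon^{-2/3}\big(E(\chi_{\omega_\varepsilon})-m_0\big)\to\frac K3 .$$
*If $K>0$, every sequence of sets with $|\omega_i|\le\kappa$ and finite perimeters tending to infinity satisfies*
$$\liminf_{i\to\infty}\ \operatorname{Per}(\omega_i;\Omega)^2\,\big(E(\chi_{\omega_i})-m_0\big)\ge\frac{4K^3}{27},$$
*and equality holds along $\omega_\varepsilon$.*

Let $S\subset H$ be the union of the steep arcs. For $X\in S$, let $X(x)$, $x\in I_A$, be the arc through $X$. With $P=P(A)$, put
$$\mathcal N_\tau=\Big\{(x,y):\ \operatorname{dist}\Big(\frac{(1+c\theta(X(x)))\,y}{P}-\tau,\ \mathbb Z\Big)<\frac{\theta(X(x))}2\Big\}.$$
This is the set (1.5), magnified in the direction normal to the arc.

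**THEOREM 4.3.** *For every $R>0$, the function*
$$d_\varepsilon(X)=\min_{\tau\in[0,1]}\int_{I_A}\int_{-R}^R\Big|\chi_{\omega_\varepsilon}\big(X(x)+\varepsilon^{1/3}y\,\sigma(X(x))\big)-\chi_{\mathcal N_\tau}(x,y)\Big|\,dy\,dx$$
*tends to zero in measure on $S$.*

*Remark 2.* The distance between the centers of consecutive limit needles is $\varepsilon^{1/3}P/(1+c\theta)$. If $A>1$, they join the two pure phases. If $A<1$, they are lenses of the material $\beta$ inside the material $\alpha$.

To prove the upper bound, we will rearrange the materials along short columns. Near $\partial H$ this moves some material into the wrong pure phase. The next lemma estimates the resulting contribution to $\mathcal D$.

**LEMMA 4.4.** *In a chart, let $J=(t_1,t_2)$ have length $h$. Let $U\in H^1$ and $\chi\in\{0,1\}$ satisfy*

$$U_t=(1+c\chi)k\ \text{ for }t\in J,\qquad U=t\ \text{ for }t\in\partial J. \tag{4.1}$$

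*Put $b_J=1+h^{-1}\int_J\int(\theta_x^2+h^{-2}U_x^2)\,dx\,dt$. For a fixed cutoff $\zeta(x)\ge0$,*

$$\int_J\!\int\zeta\,|\chi-\theta||q|\,dx\,dt\le Ch^2\Big(\int_{\{t\in J\}}\zeta\,d\nu+\int_J\|q_{tt}\|^2_{H^{-1}}dt+h\,b_J\Big). \tag{4.2}$$

*If the chart belongs to our tubular family, $\zeta=1$, $t_1$ is a fixed typical level, and $b_J$ stays bounded as $h\to0$, then the left-hand side is $o(h^3)$.*

*Proof.* We have $|\chi-\theta||q|=(1-\chi)q^++\chi q^-$. We treat the first term, the second being symmetric. Put $f=(1-\theta)k$ and $\tilde f=(1-\chi)k$. Then

$$cf=(1+c)k-1,\qquad c\tilde f=(1+c)k-U_t . \tag{4.3}$$

By (4.1), they have the same integral $F(x)$ over $J$. Let $\Gamma_1$ solve $-\partial_{tt}\Gamma_1=\tilde f$ in $J$ with zero boundary values, and let
$$\Gamma_2(x,t)=(t_2-t)\int_{t_1}^tf\,dt'+(t-t_1)\int_t^{t_2}f\,dt' .$$
We have $fq^+=f(q^+)_t=0$ a.e., and $|\partial_t\Gamma_1|\le F$. Integrating by parts, we get for a.e. $x$
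$$\int_J\tilde fq^+dt-\int_J(q^+)_t\,\partial_t\Gamma_1\,dt\le F\,\big(q^+(x,t_1)+q^+(x,t_2)\big)=-\int_J(q^+)_t\,\partial_t\Gamma_2\,dt .$$
The function $\Gamma=\zeta(\Gamma_2-\Gamma_1)$ vanishes for $t\in\partial J$ and is Lipschitz in $t$. By (4.3), it satisfies
$$|\Gamma|\le ChF\le Ch^2,\qquad\sup_{t\in J}\|\Gamma(\cdot,t)\|_{H^1}\le Ch^2b_J^{1/2}.$$
By approximation, it can be used as a test function in the definition of $\nu$. Thus

$$\int_J\!\int\zeta\tilde fq^+dx\,dt\le\int\Gamma\,d\nu+\int_J\langle q_{tt},\theta\Gamma\rangle\,dt, \tag{4.4}$$

which gives (4.2).

At a typical level, the first term on the right of (4.4) is $o(h^3)$. In the second, we can replace $q_{tt}$ by $q_{tt}(\cdot,t_1)$ with an error $o(h^3)$. The functions $h^{-3}\int_J\theta\Gamma\,dt$ are bounded in $H^1_x$. Their weak limits are bounded in modulus by $C\theta(1-\theta)(\cdot,t_1)$, so they lie in $H_0^1(\{0<\theta(\cdot,t_1)<1\})$. By Lemma 2.4(ii), $q_{tt}(\cdot,t_1)$ vanishes on them. ∎

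*Proof of Theorem 4.1.* By the coarea formula and (2.5), $K=\int_0^{\max u}e(t)\,dt$. This is finite by (3.4) and (2.4).

Given a typical level $t_0$ and $\eta>0$, we use tubular charts of small angle around the components of $\Sigma_{t_0}$. We reparametrize $x$ so that it is the arc length on $\Sigma_{t_0}$. This $C^1$ change preserves the Lebesgue point properties of $\theta$ and $j_t$, and Lemma 4.4 is applied in the original coordinate. We may then assume that

$$|\nabla x|^2\le1+\eta,\qquad|\Phi_x|=j|\sigma|\to1\ \text{ uniformly as }t\to t_0. \tag{4.5}$$

*Step 1. The lower bound.* Take a sequence $p\to0$, let $U_p$ be the state of $\omega_\varepsilon$, and put
$$F_p^M(t)=\frac1{Mp^3}\,\mathcal D\big(U_p,\omega_\varepsilon;\{t<u<t+Mp\}\big).$$
By (2.2) and Fubini's theorem, $\int F_p^M\,dt\le(m_\varepsilon-m_0)/p^2$. By Fatou's lemma, it suffices to prove for typical $t_0$ that

$$\liminf_{M\to\infty}\ \liminf_{p\to0}F_p^M(t_0)\ge e(t_0). \tag{4.6}$$

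Fix $\eta$ and $M$. Take a subsequence along which $F_p^M(t_0)$ tends to some $F\le e(t_0)+1$. Write $t=t_0+pr$ with $r\in(0,M)$, and $\hat U_p=U_p/p$. We have
$$\nabla U_p-(1+c\chi)\sigma=p\,\partial_x\hat U_p\,\nabla x+\big(\partial_r\hat U_p-(1+c\chi)k\big)\nabla u .$$
The component along $\sigma^\perp$ shows that $\partial_x\hat U_p$ is bounded in $L^2(dx\,dr)$. It follows that $\partial_r\hat U_p-(1+c\chi)k\to0$ in $L^2$. By slicing, the integral in $x$ of the number of jumps of $\chi$ along the columns is at most $\sup|\nabla x|$ times the perimeter in the slab.

Since $k\to k(\cdot,t_0)$ in $L^2$, the argument of (b) applies. After subtracting a constant on each component and extracting a subsequence, $\hat U_p\rightharpoonup\hat U$ in $H^1$, and $\chi$ converges in $L^1$. We still denote its limit by $\chi$. Evaluating $k$, $\theta$, $\sigma$ at $t_0$, we get

$$\hat U_r=(1+c\chi)k,\qquad\iint\frac{k^2\,\hat U_x^2}{|\sigma|\,\hat U_r}\,dr\,dx+\int n\,dx\le(1+\eta)MF. \tag{4.7}$$

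The second term of $\mathcal D$ gives $\chi=\theta$, and so $\hat U_r=1$, wherever $|\sigma(x,t_0)|\neq1$. By Lemma 2.3, each component has such a point $x_*$, and we normalize $\hat U(x_*,r)=r$. By (4.7), there are $r_1\in(0,\eta M)$ and $r_2\in((1-\eta)M,M)$ such that $|\hat U(\cdot,r_i)-r_i|\le C$, with $C$ independent of $M$.

For large $M$, the inverse $T(x,\cdot)$ of $\hat U(x,\cdot)$ is therefore defined on $(2\eta M,(1-2\eta)M)$. On this interval we put

$$z(x,s)=k(x)\,\big(s-T(x,s)\big)/\gamma . \tag{4.8}$$

Then $z_s=\chi-\phi$ and $T_x=-\hat U_x/\hat U_r$. Changing variables in (4.7), we see that $z$ is a pattern on each arc, and that the sum of these costs is at most $(1+\eta)MF$.

At an end of an arc, $\theta\in\{0,1\}$. So $\hat U-r$ is monotone in $r$ there, and hence bounded by $C$ on $(r_1,r_2)$. We can thus apply Lemma 3.1 to any finite set of arcs. Letting $M\to\infty$, exhausting the arcs, and letting $\eta\to0$, we obtain (4.6).

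*Step 2. The design associated with a pattern.* In a chart, let $J=(t_0,t_0+Mp)$, and write the mean of $k(x,\cdot)$ over $J$ as $1-\gamma\phi_J(x)$. Let $Z$ come from a closed regular pattern of height $M$ for the profile $\phi_J$. Define $s(x,t)$, $U$ and $\chi$ by

$$s-\gamma Z(x,s)=y(x,t):=\frac1p\int_{t_0}^tk\,dt',\qquad U=t_0+ps,\qquad\chi=Z_s(x,s). \tag{4.9}$$

The function $U$ is a continuous selection of finitely many $H^1$ functions, so it is in $H^1$. It satisfies (4.1), and hence $\nabla U-(1+c\chi)\sigma=U_x\nabla x$. Moreover, $U_x=p(1+c\chi)(y_x+\gamma Z_x)$ and $c(\chi-\theta)k=U_t-1$. Using (2.3), we obtain

$$\int\frac{|\nabla U-(1+c\chi)\sigma|^2}{1+c\chi}\,dX=p^3\iint(y_x+\gamma Z_x)^2\,|\nabla x|^2j\,ds\,dx, \tag{4.10}$$

$$\int(\chi-\theta)\,dX=-\frac1c\iint(U-t)\,j_t\,dt\,dx. \tag{4.11}$$

*Step 3. Typical slabs.* Let $t_0$ be typical and $\eta>0$. We claim that there is $M\ge1/\eta$ such that, for all small $p$, the slab $O=\{t_0<u<t_0+Mp\}$ carries a pair $(U,\omega)$ satisfying (4.1) and

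$$\mathcal D(U,\omega;\overline O)\le(e(t_0)+\eta)Mp^3,\qquad\Big|\int_O(\chi-\theta)\,dX\Big|\le\eta Mp^2. \tag{4.12}$$

Here $\omega\subset O$, and its whole perimeter is counted.

Take $z$ from Lemma 3.2, and apply Step 2 to $T_{\phi_J}Z$. As $p\to0$, we have $\phi_J\to\phi$ and $T_{\phi_J}Z\to Z$ in $H^1$. By the Lebesgue point property, $y_x-k'(x)(t-t_0)/p\to0$ in $L^2_x(L^\infty_t)$. Also $(t-t_0)/p\to s-\gamma z/k$ uniformly in $(x,s)$. Therefore
$$y_x+\gamma\,\partial_x(T_{\phi_J}Z)\to\gamma k\,(z/k)_x\quad\text{in }L^2(dx\,ds).$$
The limit vanishes where $|\sigma|\ne1$. By (4.5), the integral (4.10) is at most $(1+\eta)\gamma^2p^3\int Q(z)\,ds+o(p^3)$. In particular $b_J$ is bounded, and the second term of $\mathcal D$ is $o(p^3)$ by Lemma 4.4.

The interfaces lie on a fixed number of graphs $t=t_i(x)$. Differentiating (4.9) gives $\int|t_i'|dx=O(p)$. Hence the variation of $\chi$ in the variable $x$ is $O(p)$. By (4.5) and (e), the perimeter of $\omega$, including the part on the two sides of the slab, is at most $\int n\,dx+6\mathcal H^1(\Sigma_{t_0})+o(1)$.

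Finally, (4.11) divided by $p^2$ tends to $-(\gamma M/c)\int j_t(x,t_0)\,\bar z/k\,dx=0$. Starting from a smaller $\eta$ and taking $M$ large, we get (4.12).

*Step 4. Arbitrary slabs.* By Lemma 2.2, there is a smooth vector field which is orthogonal to $\partial\Omega$ and has positive product with $\sigma$ on $\{|\sigma|\ge1/2\}$. Cover $\{|\sigma|\ge1\}$ by the inner parts of finitely many charts whose columns are its integral curves.

For a short interval $J\subset(0,\max u)$, apply Step 2 with the elementary pattern. This construction depends only on the columns, so it is consistent on the overlaps of the charts. It gives $U=u$ and $\chi=0$ on the columns which do not meet $\{|\sigma|\geq1\}$ within the slab. We extend it by these values to the whole slab $O=\{u\in J\}$.

Here $|U_x|\le C\int_J|k_x|\,dt$, and the slope of the only interface obeys the same bound. By (4.2), (4.10), (4.11) and Lemma 2.4(i), there is a finite measure $\Lambda$ on $(0,\max u)$, independent of $J$ and $p$, such that

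$$\mathcal D(U,\omega;\overline O)\le|J|^2\Lambda(J)+Cp^3,\qquad\Big|\int_O(\chi-\theta)\,dX\Big|\le|J|\,\Lambda(J). \tag{4.13}$$

*Step 5. Covering.* Fix $\eta\in(0,1)$. By Lusin's theorem, $e$ is continuous on a compact set $L\subset(0,\max u)$ whose complement has measure less than $\eta^2$. Let $L_m$ be the set of typical $t_0\in L$ for which Step 3 holds with some $M\in[1/\eta,m]$ and all $p\le1/m$. These sets increase to almost all of $L$. Fix $m$ such that the outer measure of $L_m$ exceeds $\max u-2\eta^2$.

For small $p$, choose disjoint intervals $J_i=(t_i,t_i+M_ip)$, with $t_i\in L_m$, from left to right. Each $t_i$ is taken within $p^2$ of the infimum of the points of $L_m$ to the right of the previous interval. There are at most $C\eta/p$ such intervals, and they leave uncovered a length at most $3\eta^2$. They lie in the $mp$-neighborhood of $L$. Extending $e|_L$ to a nonnegative continuous function, we deduce
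$$\sum_ie(t_i)|J_i|\le\int_Le\,dt+o(1)\le K+o(1).$$

Divide the uncovered part into at most $C\eta/p$ intervals of length at most $\eta p$. Use Step 3 on the $J_i$ and Step 4 on the other intervals. Since $U=u$ on all the separating levels, we get $U\in H^1_0(\Omega)$ and $\omega\subset\Omega$ such that, for small $p$,

$$\mathcal D(U,\omega;\Omega)\le(K+C\eta)p^2,\qquad\big||\omega|-\kappa\big|\le C\eta p, \tag{4.14}$$

with $C$ independent of $\eta$.

*Step 6. The volume restriction.* We have $U\to u$ uniformly and $\nabla(U-u)-c(\chi-\theta)\sigma\to0$ in $L^2$. Since $\sigma\neq0$ a.e., $\chi$ converges weakly-$*$ to $\theta$. The function $\theta$ is not constant, because it vanishes near the maximum points of $u$. So there is $w\in C_c^\infty(\Omega)^2$ with $\int\theta\operatorname{div}w\,dX=1$.

Transport $(U,\omega)$ by the map $X+\delta w$, and denote the new value of $\mathcal D$ by $\mathcal D(\delta)$. By (2.2) and a change of variables, $|\mathcal D''(\delta)|\le C$ for small $|\delta|$, uniformly in $p$. Since $\mathcal D\ge0$ and $\mathcal D(0)\le Cp^2$, this implies $|\mathcal D'(0)|\le Cp$.

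The new area is $|\omega|+\delta(1+o(1))+O(\delta^2)$. By (4.14), it equals $\kappa$ for some $|\delta|\le C\eta p$. For this $\delta$, (2.2) gives
$$m_\varepsilon-m_0\le\mathcal D(\delta)\le(K+C\eta)p^2 .$$
As $\eta$ is arbitrary, the proof is complete. ∎

*Proof of Corollary 4.2.* For $\lambda>0$ we have $m_{\lambda\varepsilon}\le m_\varepsilon+(\lambda-1)\varepsilon\operatorname{Per}(\omega_\varepsilon;\Omega)$. Apply Theorem 4.1, and let $\lambda\to1$ from both sides. This gives the first limit, and the second follows. For the inequality, use $\omega_i$ as a competitor in (1.3) with $\varepsilon^{1/3}=2K/(3\operatorname{Per}(\omega_i;\Omega))$. ∎

*Proof of Theorem 4.3.* We keep the notation of Step 1 above. By (4.6) and dominated convergence, $\int(e-F_p^M)^+dt$ tends to zero when first $p\to0$ and then $M\to\infty$. By Theorem 4.1, $\int F_p^M\,dt\le\int e\,dt+o(1)$. Hence

$$\lim_{M\to\infty}\limsup_{p\to0}\int_0^{\max u}|F_p^M-e|\,dt=0. \tag{4.15}$$

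Put $b_p(t)=\int_{\Sigma_t\cap S}\min\{d_\varepsilon,1\}\,d\mathcal H^1$, and let $b_p^M(t)$ be its mean over $(t,t+Mp)$. Let $t_0$ be a typical level which is also a Lebesgue point of $\chi_S\in L^1_t(L^1_x)$ in our charts. We claim that, for every $\delta>0$, there are $\eta,M_0>0$ such that for $M\ge M_0$ and all sufficiently small $p$,

$$F_p^M(t_0)\le e(t_0)+\eta\quad\Longrightarrow\quad b_p^M(t_0)\le\delta . \tag{4.16}$$

Take any sequence $p\to0$ satisfying the hypothesis, and construct $z$ by (4.8) along a subsequence. Fix finitely many steep arcs which contain all of $\Sigma_{t_0}\cap S$ except a length $\delta/4$. Below, "small" means arbitrarily small once $\eta$ is small and $M$ is large.

The total cost of $z$ is at most $(1+\eta)(e(t_0)+\eta)M$. Applying Lemma 3.1 to the other arcs, we see that on each fixed arc the cost per unit height exceeds $3|I_A|/P$ by a small amount at most.

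At an end of a steep arc we have $\phi'\neq0$. This end cannot be interior to $\Sigma_{t_0}\cap\{|\sigma|=1\}$, since there $\phi$ is smooth and takes values in $[0,1]$. It is thus a limit of points where $z_s=0$, so $z$ does not depend on $s$ at this end. Consequently $z-\bar z$ vanishes on $\partial I_A$.

By (c) and (3.3), $Q(\bar z)$ is small, so $\bar z$ is uniformly close to a multiple of $k$. Moreover, Theorem 3.4(ii) applies to $z-\bar z$. We return to the variable $r=s-\gamma z/k$. In this variable, a layer of $z_P$ with $\chi=1$ has thickness $(1-\gamma)\phi P/k=\theta P$, and adding a multiple of $k$ to $z$ is a translation. So, apart from a small fraction of the windows of any prescribed height, the limit $\chi(x,r)$ is close in $L^1$ to the characteristic function of

$$\{\operatorname{dist}(r/P-\tau,\mathbb Z)<\theta(x,t_0)/2\} \tag{4.17}$$

for some constant $\tau$.

Now let $p\to0$ with $M$ fixed. In measure with respect to $r$, $\theta(\cdot,t_0+pr)$ converges in $H^1$ to $\theta(\cdot,t_0)$. Since $A\neq1$, each fixed arc is then the limit of an arc of $\Sigma_{t_0+pr}$, with convergence of the endpoints and of $P$. By the Lebesgue point property of $\chi_S$, the other points of $S\cap\Sigma_{t_0+pr}$ have mean length at most $\delta/4+o(1)$.

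On the approximating arcs, the point $X(x)+py\sigma(X(x))$ has rescaled chart coordinates
$$\big(x+o(1),\ r+(1+c\theta(x,t_0))y+o(1)\big)$$
in measure, because $\nabla u=(1+c\theta)\sigma$. The Jacobians of these changes of variables are bounded above and below. So they preserve the $L^1$ convergence of $\chi$, and in the limit they turn (4.17) into a set $\mathcal N_{\tau'}$. This proves (4.16).

By (4.15) and (4.16), $b_p^M$ tends to zero in measure when first $p\to0$ and then $M\to\infty$. These functions are uniformly integrable, since $b_p(t)\le\mathcal H^1(\Sigma_t)$ and the right-hand side is integrable. As $\int_{\mathbb R}b_p^M\,dt=\int_{\mathbb R}b_p\,dt$, we conclude that $\int b_p\,dt\to0$. The coarea formula finishes the proof. ∎

## 5. Applications to simply connected sections.

We now show that Theorem 4.3 applies to a nontrivial part of every smooth simply connected section other than a disc.

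**THEOREM 5.1.** *If $\Omega$ is simply connected and is not a disc, then $|S|>0$. In particular, $K>0$.*

*Proof.* Let $t^*$ be the maximum of $u$ on $\{|\sigma|\ge1\}$, attained at a point $X^*$. Then $0<t^*<\max u$ and $|\sigma(X^*)|=1$. There are no arcs above the level $t^*$.

*Step 1.* Let us prove that the lengths of the arcs of $\Sigma_t$ tend to zero uniformly as $t\uparrow t^*$ through typical levels.

Otherwise, $\Sigma_{t^*}$ contains an arc of a unit circle on which $\sigma$ is the unit vector pointing to the center. On the side of the center we have $u>t^*$, and so $|\sigma|<1$ and $-\Delta u=1$. From this side, $u$ is smooth up to the arc. In polar coordinates, $u_r=-1$ on the arc, and the equation gives $u_{rr}=0$. Thus the normal derivative of the subharmonic function $|\nabla u|^2$ vanishes on the arc, where it attains its maximum. This contradicts Hopf's lemma.

*Step 2.* By Step 1 and Theorem 3.4, it suffices to prove that $|H\cap\{u>t\}|>0$ for every $t\in(0,t^*)$. Suppose that this fails for some $t$.

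By (2.4), $\operatorname{curl}\sigma=0$ in $\{u>t\}$. So $\sigma$ is harmonic there, and $\Delta|\sigma|^2\ge1$. In particular, $|\sigma|>1$ at points arbitrarily close to $X^*$.

Take a regular level $t'\in(t,t^*)$, and let $O$ be the component of $\{u>t'\}$ containing $X^*$. Its boundary is analytic. It is simply connected, by the minimum principle and the hypothesis on $\Omega$. It contains a point where $\sigma=0$, so $\kappa'=\int_O\theta\,dX$ lies in $(0,|O|)$. Identity (2.2), written in $O$ for the state $u-t'$, shows that the characteristic function $\theta$ is optimal in $O$ for the restriction $\kappa'$. By Theorem 2.1, $O$ is a disc, which we center at the origin. Then $\sigma=-X/2$ in $O$, and the radius exceeds $2$.

Let $O'\subset\Omega$ be the largest concentric disc in which $\sigma=-X/2$. Since $\sigma$ is analytic where $|\sigma|>1$, the circle $\partial O'$ touches $\partial\Omega$. As $u$ is constant on this circle, it vanishes there. Hence $\Omega=O'$, a contradiction. ∎

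**THEOREM 5.2.** *There is $\delta_0=\delta_0(c)>0$ with the following property. Assume that $\Omega$ is convex and that the radius of curvature of $\partial\Omega$ takes its values in $[R_1,R_2]$, where $R_1>0$ and*
$$R_2-R_1\le\delta_0\,(|\Omega|-\kappa)^{1/2}.$$
*Then $S=H$ up to a null set. Thus Theorem 4.3 holds in the whole homogenized zone, and*
$$K=3\int_H\frac{1+c\theta}{P(A)}\,dX,$$
*with $A$ and $P$ given by (2.5) and (3.7).*

*Proof.* The hypothesis is invariant under dilations, so we keep $\mu=1$. By (2.1), $\sigma$ is a monotone function of $\nabla u$, and a strictly larger $|\sigma|$ corresponds to a strictly larger $|\nabla u|$.

By Blaschke's rolling theorem, at each point of $\partial\Omega$ there are a tangent disc of radius $R_1$ inside $\Omega$ and a tangent disc of radius $R_2$ containing $\Omega$. On these discs, consider the radial Dirichlet solutions for the same relation between flux and gradient, with right-hand sides $1-\eta$ and $1+\eta$, respectively. Testing with the positive parts of the differences shows that the first lies below $u$ and the second above $u$. We compare the slopes at the point of tangency, using Lemma 2.2, and let $\eta\to0$. This gives
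$$\sigma=|\sigma|N,\qquad R_1/2\le|\sigma|\le R_2/2\quad\text{on }\partial\Omega,$$
where $N$ is the inner normal.

As $X$ runs over $\partial\Omega$, the point $X+R_1N$ describes a closed curve of length at most $2\pi(R_2-R_1)$. Taking the origin on this curve, we get $|\sigma+X/2|\le\delta:=3(R_2-R_1)$ on $\partial\Omega$. By Lemma 2.2, the same bound holds in $\Omega$.

The set $\{|\sigma|\le1\}$ has area at least $|\Omega|-\kappa$ and lies in a disc of radius $2+2\delta$. Thus $\delta\le6\sqrt\pi\,\delta_0(1+\delta)$, and $\delta$ is small when $\delta_0$ is. On each arc, $X+\sigma=X/2+(\sigma+X/2)$ is constant, so the arc has diameter at most $4\delta$. For $\delta_0$ small, all the arcs are shorter than $\ell_0$, and Theorem 3.4 applies. ∎

## REFERENCES

[1] G. Alberti and S. Müller, *A new approach to variational problems with multiple scales*, Comm. Pure Appl. Math., 54 (2001), pp. 761–825.

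[2] L. Ambrosio and G. Buttazzo, *An optimal design problem with perimeter penalization*, Calc. Var. Partial Differential Equations, 1 (1993), pp. 55–69.

[3] J. Casado-Díaz, *Smoothness properties for the optimal mixture of two isotropic materials: The compliance and eigenvalue problems*, SIAM J. Control Optim., 53 (2015), pp. 2319–2349.

[4] S. Conti, *Branched microstructures: Scaling and asymptotic self-similarity*, Comm. Pure Appl. Math., 53 (2000), pp. 1448–1474.

[5] S. Conti, J. Diermeier, and B. Zwicknagl, *Deformation concentration for martensitic microstructures in the limit of low volume fraction*, Calc. Var. Partial Differential Equations, 56 (2017), article 16.

[6] S. Conti and O. Misiats, *Scaling laws for linear-elastic two-variant martensitic phase transitions in general domains*, arXiv:2611.04329, 2026.

[7] A. Giuliani and S. Müller, *Striped periodic minimizers of a two-dimensional model for martensitic phase transitions*, Comm. Math. Phys., 309 (2012), pp. 313–339.

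[8] J. Goodman, R.V. Kohn, and L. Reyna, *Numerical study of a relaxed variational problem from optimal design*, Comput. Methods Appl. Mech. Engrg., 57 (1986), pp. 107–127.

[9] B. Kawohl, J. Stara, and G. Wittum, *Analysis and numerical studies of a problem of shape design*, Arch. Ration. Mech. Anal., 114 (1991).

[10] R.V. Kohn and S. Müller, *Surface energy and microstructure in coherent phase transitions*, Comm. Pure Appl. Math., 47 (1994), pp. 405–435.

[11] R.V. Kohn and B. Wirth, *Optimal fine-scale structures in compliance minimization for a uniaxial load*, Proc. R. Soc. A, 470 (2014), 20140432.

[12] R.V. Kohn and B. Wirth, *Optimal fine-scale structures in compliance minimization for a shear load*, Comm. Pure Appl. Math., 69 (2016), pp. 1572–1610.

[13] B. Lledos, *Regularity of the stress field for degenerate and/or singular elliptic problems*, preprint.

[14] S. Müller, *Singular perturbations as a selection criterion for periodic minimizing sequences*, Calc. Var. Partial Differential Equations, 1 (1993), pp. 169–204.

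[15] F. Murat and L. Tartar, *Calculus of variations and homogenization*, in Topics in the Mathematical Modelling of Composite Materials, Progr. Nonlinear Differential Equations Appl. 31, Birkhäuser, Boston, 1997, pp. 139–173.

[16] F. Otto and T. Viehmann, *Domain branching in uniaxial ferromagnets: Asymptotic behavior of the energy*, Calc. Var. Partial Differential Equations, 38 (2010), pp. 135–181.

[17] J. Potthoff and B. Wirth, *Optimal fine-scale structures in compliance minimization for a uniaxial load in three space dimensions*, arXiv:2111.06910, 2021.

[18] D. Reggiani, *Global minimality of lamellae for isotropic Ohta–Kawasaki and Yukawa energies*, arXiv:2610.08485, 2026.

[19] S.K. Vodop'yanov and V.M. Gol'dshtein, *Quasiconformal mappings and spaces of functions with generalized first derivatives*, Siberian Math. J., 17 (1976), pp. 399–411.
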